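# Nonparametric control of the false discovery rate under arbitrary dependence between hypotheses, with near-oracle power at high thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the simultaneous testing of $s$ hypotheses from $n$ independent observations, with arbitrary dependence between the test statistics. A stepup procedure that sees only the statistics is shown to control the *false discovery rate* (FDR) in three nonparametric settings. Control is exact, for every $n$ and $s$, for $t$-statistics when the null coordinates of each observation are jointly symmetric about zero. It is also exact for statistics with bounded differences and nonpositive null means, such as bounded $U$-statistics. For $t$-tests of zero means from i.i.d. data with bounded kurtosis, control holds uniformly as $n\to\infty$, even if $s$ grows like $e^{cn}$ for a small $c>0$. On every data set, the procedure nearly matches every threshold $\tau$ above a constant, including one chosen with knowledge of which hypotheses are true. The threshold is matched within $O(\log\tau/\tau)$, plus $O(n^{-1/10})$ in the third setting, apart from a correspondingly small fraction of the rejections. For $t$-statistics, neither the order $\log\tau/\tau$ nor the exponential range of $s$ can be improved. We also show that the bootstrap method of Romano, Shaikh and Wolf can fail asymptotically without exchangeability. Our constants are large, so the contribution is theoretical.

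**Keywords** False discovery rate · Multiple testing · Self-normalized sums · Subsampling · Logarithmic Sobolev inequality

**Mathematics Subject Classification** 62G10 · 62G20 · 62J15 · 60E15

## 1 Introduction

Suppose that $s$ null hypotheses are to be tested from $n$ observations, subject to a bound on the FDR. Dependence between the test statistics can make this problem easier, since strongly dependent null statistics may reach far less high than independent ones. Romano, Shaikh and Wolf (2008a), henceforth RSW, use the bootstrap and subsampling to exploit this effect without a parametric model. Their theory keeps $s$ and the distribution of the data fixed as $n\to\infty$.

The discussion of that paper identifies what is missing. Guo (2008) asks about problems with $s$ far larger than $n$, skewed data and outliers. Yekutieli (2008) asks for finite-sample control. Ferreira and van de Wiel (2008) observe that the ideal threshold is determined by the *realized* null statistics, which cannot be observed. In their rejoinder, Romano et al. (2008b) regard large $s$ as a major challenge and exact nonparametric validity as usually out of reach. They also leave open whether their bootstrap needs its exchangeability assumption.

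This paper shows that, at high thresholds, the ideal threshold can be nearly attained in nonparametric models, far beyond the range of a normal approximation. The reason is an inequality for the number $V(t)$ of null statistics that are at least $t$. Under dependence, $V(t)$ is unpredictable. Yet for self-normalized sums of jointly symmetric observations we prove that
$$
E\left[\frac{V(t)}{\max\{V(u),1\}}\right]\le 4e^{-t(t-u)/64},\qquad 0<u<t,
$$
for all $n$, all $s$ and all dependence structures, with no moment assumption. Versions hold under bounded kurtosis alone, with a remainder, and for nonlinear statistics with bounded differences. For sums, the proof uses subsampling, but only as a mathematical device. The resulting procedure needs no resampling and no estimate of the dependence.

The results have limits. The power guarantee is informative only at high thresholds, and says little about dense, weak signals. For $t$-statistics we treat point null hypotheses. Finally, our constants are too large for data sets of ordinary size, and we report no simulations.

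The paper proceeds as follows. Section 2 fixes notation and Sect. 3 reviews earlier work. Section 4 introduces the procedure and its power guarantee. Control of the FDR is proved for studentized means in Sect. 5 and for statistics with bounded differences in Sect. 6. Section 7 settles the question about exchangeability, compares the procedure with the bootstrap, and gives lower bounds. Section 8 concludes.

## 2 Setup and notation

The data $X=(X_1,\dots,X_n)$ are independent observations. Hypothesis $H_j$, $1\le j\le s$, has a real-valued statistic $T_j$, large values of which count against it. Let $I$ index the true hypotheses and put $s_1=s-|I|$. Our results on error control make no assumption about the statistics with $j\notin I$.

Write
$$
R(t)=|\{j:T_j\ge t\}|,\qquad V(t)=|\{j\in I:T_j\ge t\}|,\qquad \varrho(u,t)=\frac{V(t)}{\max\{V(u),1\}}.
$$
The *false discovery proportion* (FDP) of a set of rejections is the fraction of its members that lie in $I$, or zero if it is empty. The FDR is $E[\mathrm{FDP}]$, and $\alpha\in(0,1)$ is its nominal level.

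Our benchmark is the *oracle at level* $q\in(0,1)$. It knows $I$ and rejects the largest set of the form $\{j:T_j>\tau\}$ with FDP at most $q$. Whenever any procedure rejects a set of this form with FDP at most $q$, the oracle's rejections include that set.

## 3 Previous methods for control of the FDR

The procedure of Benjamini and Hochberg (1995) is valid under positive regression dependence, and under any dependence after a logarithmic correction (Benjamini and Yekutieli 2001). It can exceed its level for two-sided normal tests (Dobriban 2026), although its FDR is $O(\alpha\log(1/\alpha))$ when the null statistics are jointly normal (Wei 2026). Fithian and Lei (2022) obtain exact control when suitable conditional null distributions are known. For nonnormal data, Liu and Shao (2014) justify the Benjamini–Hochberg procedure for weakly dependent $t$-statistics. They need $\log s=o(n^{1/3})$ with normal $p$-values, or $\log s=o(n^{1/2})$ with bootstrap $p$-values and stronger moment conditions.

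Yekutieli and Benjamini (1999), Troendle (2000) and RSW calibrate to the joint null distribution. Permutation bounds on the FDP do so in finite samples (Meinshausen 2006; Blanchard et al. 2020). Chernozhukov et al. (2013) justify the bootstrap for the familywise error rate when $\log s$ is at most a small power of $n$. All these methods work with the *distribution* of the null statistics.

The *realized* null statistics are the target of Efron (2007) and Fan et al. (2012), who model normal correlation. Zheng et al. (2026) study the oracle above, and approximate it when each hypothesis has at least three statistics that satisfy an approximate conditional independence condition.

Two earlier ideas are used below. Normalizing by the number of statistics beyond a cutoff is the conditionalization of Zhao et al. (2019) and Ellis et al. (2020), who use a fixed cutoff to deal with conservative $p$-values. Selecting on one part of a sample and confirming on the rest goes back at least to Cox (1975); see also Wasserman and Roeder (2009).

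## 4 Motivation for the method

If the null counts always fall quickly, then a stretch over which the observed count $R(t)$ falls slowly must be due to false hypotheses. This suggests raising the threshold until such a stretch is found.

Fix $B\ge1$ and $\delta_0\in[0,1]$. For $t\ge4$, define the nonincreasing functions
$$
\delta(t)=B\,\frac{\log t}{t}+\delta_0,\qquad \eta(t)=\max\{1/t,\delta_0\}.
$$
Let $c_0=4/\sqrt\alpha$, and let $c_k>c_{k-1}$ be the unique solution of $c_k-\delta(c_k)=c_{k-1}$. Then
$$
c_k(c_k-c_{k-1})\ge B\log c_k,\qquad\text{and hence}\qquad c_k^2\ge c_0^2+k. \tag{1}
$$

**Algorithm 4.1**

1. Let $\hat k$ be the smallest $k\ge1$ with $R(c_k)\ge\eta(c_k)R(c_{k-1})$.
2. Reject every $H_j$ with $T_j\ge c_{\hat k}$.

The index $\hat k$ exists because $R(c_k)=0$ for large $k$. The power guarantee is deterministic, so the threshold in it may depend on the data and on $I$.

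**Theorem 1** *For all values of the statistics and every $\tau\ge c_0$,*
$$
\big|\{j:T_j\ge\tau+2\delta(\tau),\ H_j\text{ not rejected}\}\big|\le\eta(\tau)\,\big|\{j:T_j>\tau\}\big|. \tag{2}
$$
*If $\tau$ is also at least the threshold of the oracle at level $q$, the right-hand side is at most $\eta(\tau)s_1/(1-q)$.*

*Proof* Choose $k$ with $c_{k-1}\le\tau<c_k$. Since $\delta$ is nonincreasing, $c_{k+1}\le\tau+2\delta(\tau)$. If $R(c_{k+1})\ge\eta(c_{k+1})R(c_k)$, then $\hat k\le k+1$ and the left-hand side of (2) is zero. Otherwise it is at most $R(c_{k+1})<\eta(\tau)R(c_k)$, which gives (2). Finally, a set with FDP at most $q$ has at most $s_1/(1-q)$ members. □

Control of the FDR reduces to a bound on $\varrho$.

**Lemma 1** *Suppose that, for an event $G$ and numbers $r_k\ge0$,*
$$
E[\varrho(c_{k-1},c_k);G]\le16c_k^{-5}+r_k\quad\text{for all }k\ge1.
$$
*Then Algorithm 4.1 satisfies $\mathrm{FDR}\le\alpha+P(G^c)+\sum_{k\ge1}r_k/\eta(c_k)$.*

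*Proof* On $\{\hat k=k\}$ we have $R(c_k)\ge\eta(c_k)V(c_{k-1})$, so $\mathrm{FDP}\le\varrho(c_{k-1},c_k)/\eta(c_k)$. Sum over $k$. By $\eta(t)\ge1/t$ and (1), the main terms total at most $16\sum_{k\ge1}(c_0^2+k)^{-2}\le16/c_0^2=\alpha$. □

## 5 A subsampling argument for studentized means

In this section $X_i=(X_{i,1},\dots,X_{i,s})\in\mathbb R^s$. Let
$$
S_j=\sum_iX_{i,j},\qquad N_j^2=\sum_iX_{i,j}^2,\qquad T_j=S_j/N_j,
$$
with $0/0=0$. Student's statistic equals $g(T_j)$, where $g(x)=x\sqrt{(n-1)/(n-x^2)}$ is increasing, so the two statistics order the hypotheses in the same way. Note that $|T_j|\le\sqrt n$.

**Theorem 2** *Apply Algorithm 4.1 to the $T_j$, or to the $|T_j|$.*

(a) *Suppose that, for each $i$, the vector $(X_{i,j}:j\in I)$ has the same distribution as its negative. If $B\ge320$ and $\delta_0=0$, then $\mathrm{FDR}\le\alpha$ for all $n$ and $s$.*

(b) *Suppose that the $X_i$ are i.i.d. and that, for each $j\in I$, $X_{1,j}$ has mean zero, positive variance and kurtosis at most $\kappa$. If $B\ge2580$ and $\delta_0=n^{-1/10}$, then, for an absolute constant $C$,*
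$$
\mathrm{FDR}\le\alpha+s\,e^{-n/(8\kappa)}+C\kappa\,n^{-1/10}\log n .
$$
*In particular, for fixed $\kappa$, the FDR is at most $\alpha+o(1)$ as $n\to\infty$, uniformly over these distributions and over $s\le e^{n/(9\kappa)}$.*

The proof rests on two lemmas. In the first, $\mathcal F$ should be thought of as a random subsample containing most of the data, $J$ as the true hypotheses that look significant in it, and $C_j$ as the event that the omitted observations also speak against $H_j$.

**Lemma 2** *Let $u<t$, and let $G$ be an event determined by $X$. On a possibly enlarged probability space, let $\mathcal F$ be a $\sigma$-field, $J\subseteq I$ an $\mathcal F$-measurable set, and $C_j$ events. Suppose that, for each $j\in I$,*

(i) $P\{j\in J,\ C_j\mid X\}\ge1/2$ *on* $G\cap\{T_j\ge t\}$;

(ii) $P\{C_j\mid\mathcal F\}\le a$ *on* $\{j\in J\}$;

(iii) $P\{T_j<u\mid\mathcal F\}\le b$ *on* $\{j\in J\}$.

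*Then $E[\varrho(u,t);G]\le2(a+b)$.*

*Proof* Let $U$ be the number of $j\in J$ for which $C_j$ occurs and $T_j\ge u$. Let $L$ be the number of $j\in J$ with $T_j<u$. By (i), $V(t)\le2E[U\mid X]$ on $G$. Since $U\le|J|-L\le V(u)$,
$$
E[\varrho(u,t);G]\le2E\left[\frac{U}{\max\{|J|-L,1\}}\right]\le2E\left[\frac{U+L}{\max\{|J|,1\}}\right].
$$
By (ii) and (iii), $E[U+L\mid\mathcal F]\le(a+b)|J|$. □

The second lemma is a known self-normalized bound; see Bercu and Touati (2008).

**Lemma 3** *If the $\xi_i$ are independent with mean zero and $\sum_iE\xi_i^2\le w$, then, for $x,z>0$,*
$$
P\Big\{\sum_i\xi_i\ge x,\ \sum_i\xi_i^2\le z\Big\}\le\exp\left(-\frac{x^2}{2(z+w)}\right).
$$

*Proof* The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It gives $E\exp(\lambda\sum\xi_i-\lambda^2\sum\xi_i^2/2)\le e^{\lambda^2w/2}$. Apply Markov's inequality with $\lambda=x/(z+w)$. □

*Proof of Theorem 2* At positive thresholds, the counts for the $|T_j|$ equal those for the doubled family $\pm T_j$, which satisfies the same assumptions. It therefore suffices to treat the $T_j$.

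Fix $0<u<t$ and put $\Delta=t-u$. Form a set $A\subseteq\{1,\dots,n\}$ by including each index with probability $p$, independently of one another and of the data. Put
$$
h=pt,\qquad D_j=\sum_{i\in A}X_{i,j}/N_j,\qquad Q_j=\sum_{i\in A}X_{i,j}^2/N_j^2 .
$$
Given $X$, the variable $D_j$ has mean $pT_j$ and variance at most $p$, and $Q_j$ has mean at most $p$. Hence
$$
P\{|D_j-pT_j|>x\mid X\}\le p/x^2,\qquad P\{Q_j>4p\mid X\}\le1/4. \tag{3}
$$

*Part* (a). We claim that
$$
E[\varrho(u,t)]\le4e^{-t\Delta/64}. \tag{4}
$$
Since $\varrho\le1$, we may assume that $t\Delta\ge32$. Only the null coordinates matter, and they can be represented as $e_iY_i$, where the $e_i$ are independent fair signs, independent of the vectors $Y_i$. Take $p=\Delta/(2t)$, so that $h=\Delta/2$. Let $\mathcal F$ be generated by $A$, all the $Y_i$, and the $e_i$ with $i\notin A$. Define
$$
J=\{j\in I:T_j-D_j\ge t-3h/2,\ Q_j\le4p\},\qquad C_j=\{D_j\ge h/2\}.
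$$
The set $J$ is $\mathcal F$-measurable.

By (3), given $X$, the inequalities $|D_j-pT_j|\le h/2$ and $Q_j\le4p$ both hold with probability at least $1-8/(t\Delta)-1/4\ge1/2$. If $T_j\ge t$, they imply that $j\in J$ and that $C_j$ occurs. This is condition (i), with $G$ the whole space.

Given $\mathcal F$, the variable $D_j$ is a sum of independent signs whose squared coefficients total $Q_j$. For $j\in J$, the event $T_j<u$ forces $D_j<-h/2$. Hoeffding's inequality therefore gives (ii) and (iii) with
$$
a=b=\exp\{-h^2/(32p)\}=e^{-t\Delta/64}.
$$
This proves (4). By (1), $E[\varrho(c_{k-1},c_k)]\le4c_k^{-5}$, and Lemma 1 applies.

*Part* (b). Rescale the null coordinates to have variance one, and let $G=\{N_j^2\ge n/2\text{ for all }j\in I\}$. The bound $Ee^{-\lambda X_{1,j}^2}\le e^{-\lambda+\lambda^2\kappa/2}$, with $\lambda=1/(2\kappa)$, gives
$$
P(G^c)\le s\,e^{-n/(8\kappa)}. \tag{5}
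$$
We claim that, whenever $68\le y\le t\Delta/12$,
$$
E[\varrho(u,t);G]\le4e^{-y/43}+\frac{144\kappa y}{n\Delta^2}. \tag{6}
$$
We may assume that $t\le\sqrt n$, since otherwise $V(t)=0$. Take $p=y/t^2$. Then $p\le1/12$, $h\le\Delta/12$ and $h^2/p=y$.

Let $\mathcal F$ be generated by $A$ and the $X_i$ with $i\notin A$. Let $S_j^\circ$ and $N_j^\circ$ be the analogues of $S_j$ and $N_j$ computed from those observations, and define
$$
J=\{j\in I:|A|\le2pn,\ (N_j^\circ)^2\ge n/3,\ S_j^\circ/N_j^\circ\ge t-5h/4\}.
$$
For $j\in J$ and $i\in A$, put $\xi_i=X_{i,j}/N_j^\circ$, and let
$$
C_j=\Big\{j\in J,\ \sum_{i\in A}\xi_i\ge3h/4,\ \sum_{i\in A}\xi_i^2\le6p\Big\}.
$$

To check (i), condition on $X$, and suppose that $G$ occurs and $T_j\ge t$. Chebyshev's inequality gives $P\{|A|>2pn\}\le1/(pn)\le1/y$. With (3), this shows that
$$
|A|\le2pn,\qquad|D_j-pT_j|\le h/4,\qquad Q_j\le4p
$$
all hold with probability at least $1-17/y-1/4\ge1/2$. In that case $Q_j\le1/3$, so $(N_j^\circ)^2=(1-Q_j)N_j^2\ge n/3$. Moreover,
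$$
\frac{S_j^\circ}{N_j^\circ}=\frac{T_j-D_j}{\sqrt{1-Q_j}}\ge t-\frac{5h}4,\qquad
\sum_{i\in A}\xi_i=\frac{D_j}{\sqrt{1-Q_j}}\ge\frac{3h}4,\qquad
\sum_{i\in A}\xi_i^2=\frac{Q_j}{1-Q_j}\le6p .
$$
Thus (i) holds.

Next, condition on $\mathcal F$ and let $j\in J$. The $\xi_i$ are independent with mean zero, and
$$
\sum_{i\in A}E[\xi_i^2\mid\mathcal F]\le6p,\qquad\sum_{i\in A}E[\xi_i^4\mid\mathcal F]\le18\kappa p/n. \tag{7}
$$
Lemma 3 gives (ii) with $a=e^{-3y/128}\le e^{-y/43}$.

For (iii), put $z=\Delta/t$, so that $6p\le z/2$. If $\sum\xi_i>-\Delta/4$ and $\sum\xi_i^2\le z$, then
$$
T_j=\frac{S_j^\circ/N_j^\circ+\sum\xi_i}{\sqrt{1+\sum\xi_i^2}}\ge\Big(t-\frac{5h}4-\frac\Delta4\Big)\Big(1-\frac z2\Big)\ge t-\frac{5h}4-\frac{3\Delta}4>u .
$$
By (7) and Chebyshev's inequality, $\sum\xi_i^2>z$ has conditional probability at most $72\kappa p/(nz^2)=72\kappa y/(n\Delta^2)$. By Lemma 3, the event $\{\sum\xi_i\le-\Delta/4,\ \sum\xi_i^2\le z\}$ has conditional probability at most $e^{-t\Delta/48}\le e^{-y/4}$. So (iii) holds with $b$ equal to the sum of these two bounds, and Lemma 2 proves (6).

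Finally, apply (6) with $(u,t)=(c_{k-1},c_k)$ and $y=215\log c_k$, which is permitted by (1). The first term equals $4c_k^{-5}$. The second is needed only when $c_k\le\sqrt n$, which holds for at most $\sqrt n/\delta_0$ values of $k$. Since $\Delta\ge\delta_0$ and $\eta\ge\delta_0$, the remainder in Lemma 1 is at most $C\kappa(\log n)/(\sqrt n\,\delta_0^4)$. Together with (5), this completes the proof. □

*Remark 1* Every condition in Lemma 2 concerns one hypothesis at a time. This is why the dependence plays no role, and why $s$ enters only through (5). The procedure does not need to know $\kappa$.

The margin in Theorem 1 costs no power if each coordinate contains some noise of its own. In the next result, the common component $Y_i$ may have any dependence structure, and the effects may have any sizes and locations.

**Corollary 1** *Let $X_i=\theta+Y_i+\sigma\varepsilon_i$ be i.i.d., where $\varepsilon_i$ is standard normal in $\mathbb R^s$ and independent of $Y_i$, $EY_i=0$, and $\max_jEY_{i,j}^4\le M$. Fix $\sigma>0$, $M$ and $q$. Test $H_j:\theta_j=0$ by applying the procedure of Theorem 2(b) to the $|T_j|$. Suppose that $n\to\infty$, $\log s=o(n)$ and $1\le s_1=o(s)$. Then $\limsup\mathrm{FDR}\le\alpha$. Moreover, the expected number of false hypotheses rejected by the oracle at level $q$, but not by the procedure, is $o(s_1)$.*

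*Proof* The kurtoses are bounded, so Theorem 2(b) gives the first claim.

Let $m=\lfloor qs_1/(1-q)\rfloor$, and let $\tau$ be the $(m+1)$th largest of the $|T_j|$ with $j\in I$. The oracle rejects only statistics above $\tau$, and there are at most $s_1/(1-q)$ of these. By (2), when $\tau\ge c_0$ the number of false hypotheses in question is at most
$$
\eta(\tau)s_1/(1-q)+\big|\{j\notin I:\tau<|T_j|<\tau+2\delta(\tau)\}\big|. \tag{23}
$$

Condition on the $Y_i$ and the residuals $\varepsilon_i-\bar\varepsilon$. The Student statistics $g(T_j)$ are then independent and normal, with standard deviations $\sigma/\hat\sigma_j$. Here $\hat\sigma_j^2$ is the sample variance, and $E\hat\sigma_j^2\le\sqrt M+\sigma^2$.

We first show that $\tau\to\infty$ in probability. With probability at least $1-2(\sqrt M+\sigma^2)/K^2$, half or more of the true hypotheses have $\hat\sigma_j\le K$. For fixed $K$ and $L$, each of these has $|T_j|>L$ with conditional probability bounded away from zero. Since $m=o(s)$, the claim follows from the law of large numbers.

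Next, $\tau\le\sqrt n/2$ with probability tending to one. To see this, rescale to unit variance and apply Lemma 3 on each event $2^{l-1}n\le N_j^2\le2^ln$, for $0\le l\le n$. With Markov's inequality for $N_j^2>2^nn$, this gives, for $j\in I$,
$$
P\{|T_j|>\sqrt n/2,\ G\}\le2(n+1)e^{-n/32}+2^{-n}.
$$
Now use (5) and $\log s=o(n)$.

Fix $L\ge c_0$, and condition also on the null coordinates, which determine $\tau$. On $[0,\sqrt{n/2}]$ we have $g'\le3$. Hence, for large $n$ and $L\le\tau\le\sqrt n/2$, each $j\notin I$ falls in the window in (23) with conditional probability at most $12\delta(L)\hat\sigma_j/(\sigma\sqrt{2\pi})$. Take expectations, divide by $s_1$, and let $n\to\infty$ and then $L\to\infty$. □

## 6 Statistics with bounded differences

We now allow general hypotheses and nonlinear statistics. The observations take values in arbitrary spaces and need not be identically distributed. No null distribution has to be known, even in the limit.

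**Theorem 3** *Suppose that, for each $j\in I$, $ET_j\le0$ and changing one observation changes $T_j$ by at most $2/\sqrt n$. If $B\ge60$ and $\delta_0=0$, then Algorithm 4.1 has $\mathrm{FDR}\le\alpha$ for all $n$ and $s$.*

*Remark 2* The conditions hold for $T_j=\sqrt n\,U_j/r$, where $U_j$ is a $U$-statistic of order $r$ with a kernel in $[-1,1]$, and $H_j$ states that $EU_j\le0$. Examples are the sign test, Kendall's tau, and bounded-kernel tests of independence, whose null limits are not normal. If $H_j$ states that $EU_j=0$, the theorem also applies to the $|T_j|$, by doubling the family as in Sect. 5.

We use three standard facts, for which see Boucheron et al. (2013). Write $\mathrm{Ent}(F)=E[F\log F]-EF\log EF$.

- The bounded differences inequality gives $P\{T_j\ge v\}\le e^{-v^2/2}$ for $j\in I$ and $v>0$.
- For a nonnegative function $F$ of independent variables, $\mathrm{Ent}(F)\le\sum_iE[\mathrm{Ent}_i(F)]$, where $\mathrm{Ent}_i$ integrates only over $X_i$.
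- If $f$ takes two values, with probabilities $r$ and $1-r$, then $\mathrm{Ent}(f^2)\le\frac{r(1-r)}{2r-1}\log\frac r{1-r}\,(\max f-\min f)^2$. The coefficient is read as $1/2$ at $r=1/2$, and never exceeds $1/2$.

Among distributions on an interval with a given mean, the one supported by the endpoints maximizes the entropy functional $\mathrm{Ent}$, by convexity. The last two facts therefore give, for bounded $f\ge0$,
$$
\mathrm{Ent}(f^2)\le\frac12\sum_iE[(\mathrm{osc}_if)^2], \tag{24}
$$
where $\mathrm{osc}_if$ is the range of $f$ as $X_i$ varies.

**Lemma 4** *Let $\Psi$ be a function of $X$ that changes by at most $c=2/\sqrt n$ when one observation is changed. Suppose that $\pi=P\{\Psi>0\}\le e^{-v^2/2}$, where $0<v\le2\sqrt n$. Then $P\{\Psi\ge x\}\le16\cdot2^{-vx/2}\,\pi$ for all $x>0$.*

*Proof* Let $y=v/(2\sqrt n)\le1$, and define
$$
f=(1+y)^{\max\{\Psi/c-1,\,0\}}-1,\qquad f_+=f+1\{\Psi>0\}.
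$$
As one observation varies, $f+1$ changes by a factor of at most $1+y$. If $\Psi\le0$, then $f$ remains zero. Hence $\mathrm{osc}_if\le yf_+$, and (24) gives $\mathrm{Ent}(f^2)\le(v^2/8)Ef_+^2$.

On the other hand, $f$ vanishes outside an event of probability $\pi$. Jensen's inequality gives $\mathrm{Ent}(f^2)\ge\log(1/\pi)Ef^2\ge(v^2/2)Ef^2$. Thus $\|f\|_2\le\|f_+\|_2/2$. Since $\|f_+\|_2\le\|f\|_2+\sqrt\pi$, we obtain $Ef_+^2\le4\pi$.

On $\{\Psi\ge x\}$ we have $f_+\ge(1+y)^{x/c-1}$. Therefore
$$
P\{\Psi\ge x\}\le4\pi(1+y)^{2-x\sqrt n}\le16\pi\,2^{-yx\sqrt n},
$$
because $2^y\le1+y\le2$. □

*Proof of Theorem 3* Let $0<u<t$, $\Delta=t-u$ and $v=(t+u)/2$. The assumptions imply $T_j\le2\sqrt n$ for $j\in I$, so we may assume that $t\le2\sqrt n$.

Fix $j\in I$ and an integer $m\ge1$. Let $T_{[m+1]}$ be the $(m+1)$th largest null statistic, or $-\infty$ if $m\ge|I|$. The function
$$
\Psi=\min\{T_j-v,\ v-T_{[m+1]}\}
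$$
changes by at most $2/\sqrt n$ when one observation is changed. Furthermore,
$$
\{T_j\ge t,\ V(u)\le m\}\subseteq\{\Psi\ge\Delta/2\},\qquad\{\Psi>0\}\subseteq\{T_j\ge v,\ V(v)\le m\}.
$$
The last event has probability at most $e^{-v^2/2}$. Lemma 4 and $v\ge t/2$ now give
$$
P\{T_j\ge t,\ V(u)\le m\}\le16e^{-t\Delta/12}\,P\{T_j\ge v,\ V(v)\le m\}.
$$
Multiply by $1/(m(m+1))$ and sum over $m$, using $\sum_{m\ge l}1/(m(m+1))=1/l$. Then sum over $j\in I$. The result is
$$
E[\varrho(u,t)]\le16e^{-t\Delta/12}E[\varrho(v,v)]\le16e^{-t\Delta/12}.
$$
By (1) and Lemma 1, the proof is complete. □

## 7 Comparison with the bootstrap, and lower bounds

### 7.1 Exchangeability cannot be dropped

The bootstrap method of RSW chooses critical values $\hat c_1,\hat c_2,\dots$ recursively. It treats the $j$ least significant hypotheses as true and the others as already rejected, and takes the smallest $\hat c_j$ for which the bootstrap FDR is at most $\alpha$. The following example meets every condition of their Theorem 1 except exchangeability.

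**Proposition 1** *Let $s=4$ and $\alpha=0.1$. Let the data be i.i.d. normal with unit variances and mean $(0,0,0,1)$. Suppose that the first two coordinates are identical and that the first, third and fourth are independent. For two-sided $t$-tests of zero means with Efron's bootstrap, the FDR of the RSW method converges to a limit strictly greater than $\alpha$.*

*Proof* With probability tending to one, $H_4$ is the most significant hypothesis and is rejected. The limiting null $p$-values are $p,p,p'$, where $p$ and $p'$ are independent and uniform.

Let $x_j$ be the limit of $\hat c_j$ on the $p$-value scale, for a given ordering. These limits exist because the bootstrap distribution is consistent and the equations below are continuous and strictly monotone at their solutions. The first equation is $x_1/4=0.1$, so $x_1=0.4$.

If $p'<p$, the two least significant hypotheses are the identical pair. Then $x_2/2=0.1$, so $x_2=0.2$. If $p<p'$, those two hypotheses are independent, and
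$$
(2x_2-x_2^2)/3+(2x_1x_2-x_2^2)/6=0.1 .
$$
This gives $x_2=0.8-\sqrt{0.44}\approx0.1367$.

For $x_3=x\le x_2$, the contributions to the FDR from $\{p<p'\}$ and $\{p'<p\}$ are, respectively,
$$
F_1(x)=\int_0^x\Big[\tfrac23(1-r)+\tfrac1{12}(0.4-r)\Big]dr,\qquad
F_2(x,x_2)=\int_0^x\Big[\tfrac12(1-r)+\tfrac14(x_2-r)\Big]dr .
$$
The method solves $F_1(x)+F_2(x,x_2)=0.1$, that is, $(1.2+x_2/4)x-0.75x^2=0.1$. The solution is $x'\approx0.08426$ when $p'<p$, and $x''\approx0.08547$ when $p<p'$. Both lie below the corresponding $x_2$. The limiting FDR is therefore
$$
F_1(x'')+F_2(x',0.2)=0.1+F_1(x'')-F_1(x')\approx0.1008 .
$$
The excess is strictly positive because $x''>x'$. □

### 7.2 Bootstrap critical values do not attain the oracle

Call a procedure *monotone* if the event that it rejects something is determined by the ordered statistics and the centered data $X_i-\bar X$, and is nondecreasing in the former. This class contains every stepup or stepdown procedure with fixed critical values. It also contains the bootstrap method of RSW, whose first step compares the largest statistic with a quantile computed from the centered data.

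**Proposition 2** *For every $\epsilon>0$, there is a sequence of equicorrelated normal models, with $n=s\to\infty$ and one false hypothesis, in which the following hold for the one-sided statistics $T_j$. The procedures of Theorem 2 reject the false hypothesis with probability at least $1-\epsilon-o(1)$. Any monotone procedure with FDR at most $\alpha+o(1)$ when all the means are zero rejects it with probability at most $\alpha+\epsilon+o(1)$.*

*Proof* Let the variances be one and the correlation $\rho=1-\sigma^2$, and put $h=\sqrt\sigma$. Write
$$
Z_j=\sqrt n(\bar X_j-\theta_j)=\sqrt\rho\,W+\sigma\varepsilon_j,
$$
with $W$ and the $\varepsilon_j$ independent standard normal. Take $\sqrt n\,\theta_1=\sigma\sqrt{2\log s}+h$, with all other means zero. For this mean vector and the one used below, $\max_j|T_j-Z_j-\sqrt n\,\theta_j|\to0$ in probability.

We have $T_1-\max_{j\ge2}T_j=h+\sigma\varepsilon_1+o_P(1)$, and $\max_{j\ge2}T_j\to\infty$ in probability. Let $\mathcal E=\{|\sigma\varepsilon_1|\le h/2\}$. On $\mathcal E$, apart from an event of probability $o(1)$, Theorem 1 with $\tau=\max_{j\ge2}T_j$ shows that Algorithm 4.1 rejects $H_1$.

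The largest spacing of a standard normal sample tends to zero in probability (Deheuvels 1985). Hence, on $\mathcal E$ and apart from an event of probability $o(1)$, each ordered statistic is at most its counterpart computed from the same noise with all means equal to $2h/\sqrt n$. The centered data are unchanged. The shifted data are within total variation distance $2h/\sqrt{2\pi\rho}$ of data with zero means. A monotone procedure therefore rejects something with probability at most
$$
\alpha+2h/\sqrt{2\pi\rho}+P(\mathcal E^c)+o(1).
$$
Both $h$ and $P(\mathcal E^c)$ tend to zero with $\sigma$. □

### 7.3 The margin and the range of $s$

Say that a procedure *has margin* $d(\cdot)$ if there is a constant $\tau_0$ with the following property for all large $n$ and all $s$. The procedure rejects something whenever, for some $\tau\ge\tau_0$, more than half of the statistics exceeding $\tau$ are at least $\tau+d(\tau)$.

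By Theorem 1, the procedure of Theorem 2(a) has margin $2B\log\tau/\tau$, and that of Theorem 2(b) has a bounded margin.

**Proposition 3** *Consider the one-sided statistics $T_j$ of Sect. 5, with all means zero.*

(a) *If a procedure has margin $c\log\tau/\tau$ with $0<c<2$, the supremum of its FDR over $n$, $s$ and normal distributions is one.*

(b) *If a procedure has margin $d(\tau)=o(\tau)$, its FDR tends to one along a sequence of i.i.d. models with $s=3^n$ and kurtosis at most $3$.*

*Proof* (a) Take $K$ independent standard normal coordinates, and repeat the $l$th one $2^{K-l}$ times. Its copies outnumber those of all later coordinates together. The procedure must therefore reject if some statistic exceeds the maximum $\tau\ge\tau_0$ of the earlier ones by more than $c\log\tau/\tau$.

As $n\to\infty$, the $K$ statistics converge in distribution to independent standard normal variables. Let $\zeta_k$ be the successive record values of an infinite such sequence. By lack of memory, the numbers $-\log(1-\Phi(\zeta_k))$ are partial sums of independent standard exponential variables. Thus $\zeta_k^2\sim2k$ almost surely, and the required gap corresponds to an exponential increment of $(c/2+o(1))\log k$. By the Borel–Cantelli lemma, the increments exceed $\log k$ infinitely often. The limiting probability of a rejection therefore tends to one as $K\to\infty$.

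(b) Let all entries be independent. Each equals $\gamma=n^{-2}$ with probability $1/2$, and equals $1-\gamma$ or $-1-\gamma$ with probability $1/4$ each. The mean is zero and the kurtosis tends to $2$.

A coordinate whose $n$ entries all equal $\gamma$ has $T_j=\sqrt n$. Since $3^n2^{-n}\to\infty$, such a coordinate exists with probability tending to one. Any other coordinate has $T_j\le\sqrt{m_j}+o(1)$, where $m_j$ counts its entries equal to $1-\gamma$. Moreover,
$$
P\Big\{\max_jm_j\ge0.99n\Big\}\le3^n\binom n{\lceil0.99n\rceil}4^{-0.99n}\to0 .
$$
With probability tending to one, all statistics exceeding $0.996\sqrt n$ thus equal $\sqrt n$, and there is at least one. The procedure must then reject. □

## 8 Conclusion

Independence of the observations prevents null statistics from leaving wide gaps at high levels, however the hypotheses depend on one another. A procedure that looks for such gaps controls the FDR exactly for jointly symmetric data and for statistics with bounded differences. Under bounded kurtosis, it does so asymptotically for exponentially many $t$-tests. At high thresholds it nearly matches the realized oracle, which monotone bootstrap methods cannot do in general.

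The main shortcoming is numerical. With $\alpha=0.1$ and $B=320$, the first threshold $c_1$ already exceeds $40$. Proposition 3 shows that the order of the margin is right, but leaves much room in the constant. Sharp constants, composite null hypotheses for $t$-statistics, and serially dependent observations are not treated here.
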